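\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Remark}]}{\hfill$\Box$\end{trivlist}}
\def\CM{{\mathcal M}}
\def\CN{{\mathcal N}}
\def\Serve{\textsc{Serve}}

\title{On the Time Needed to Approximate Minimum-Power OFDMA Allocation
with Concave Rate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-power channel allocation in orthogonal frequency-division multiple
access (OFDMA) is known to be polynomial for linear rate functions and NP-hard
for the logarithmic one. We determine how the shape of the rate function governs
the time needed to come within a constant factor of the optimum. Let the rate be
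a fixed continuous, strictly increasing and concave function of the
signal-to-noise ratio, and let $\rho(k)$ be the largest factor of power that can
be saved by splitting a rate over $k$ equal channels. If $\rho(2)$ is infinite,
every constant factor is NP-hard to achieve. Otherwise, let $D(N)$ be the number
of iterations of $k\mapsto\min\{\sqrt k,\rho(k)\}$ that bring $N$ below two.
Subject to a computability condition on the rate function, we give a
deterministic constant-factor algorithm for $N$ channels and any number of users,
with running time $N^{O(D(N))}$ up to a polynomial in the input size. This is
polynomial when $\rho$ is bounded. When $\rho$ is unbounded, we prove that the
order of the exponent is optimal under the Exponential Time Hypothesis. For
example, if rate $x$ requires power proportional to $x\log(2+x)$, the optimal
exponent under this hypothesis is $\Theta(\log^*N)$. We also classify exact
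optimization for all continuous, strictly increasing rate functions, concave or
not.
\end{abstract}

\section{Introduction}

An orthogonal frequency-division multiple access (OFDMA) transmitter divides its
channels among the users, and then divides the rate of each user among that
user's channels. Doing so with the least total power is a standard problem of
radio resource management \cite{Wong}. Its hardness has been established for
particular rate models: specially constructed functions \cite{Huang}, finite sets
of transmission formats \cite{Detti}, and the logarithmic function
\cite{Yuan,Liu}.

Yuan, Joung, Ho and Sun \cite{Yuan} stressed that hardness for one rate function
says nothing about another. They showed that linear functions lead to an
assignment problem, and asked about the remaining increasing functions, above all
the concave ones. Their NP-hardness proof treats one representative of this
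class. It does not tell which property of a function causes the difficulty, or
how much time an approximate solution requires.

We answer these questions in terms of the \emph{splitting gain} $\rho(k)$, the
largest factor of power saved by using $k$ equal channels in place of one. Let
$D(N)$ be the number of applications of
\begin{equation}\label{eq:map}
k\longmapsto\min\{\sqrt k,\rho(k)\}
\end{equation}
needed to bring the number of channels $N$ below two. Throughout, the rate is a
fixed continuous and strictly increasing function of the signal-to-noise ratio
(SNR). Our contributions are the following.

\begin{itemize}
\item If the power function, the inverse of the rate function, is subadditive,
one assignment problem gives the optimum. For every other function, some constant
approximation factor above one is NP-hard. For concave rate functions with
$\rho(2)=\infty$, including the logarithmic one, every constant factor is
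NP-hard.

\item For every concave rate function with $\rho(2)<\infty$ that meets a
computability condition, a constant factor can be achieved deterministically in
time $N^{O(D(N))}$, up to a polynomial in the input size. The factor depends only
on the rate function. The users, gains and rate targets are arbitrary.

\item For every such function with unbounded $\rho$, the exponent cannot be
reduced to $o(D(N))$ unless the Exponential Time Hypothesis (ETH) fails.
\end{itemize}

The last two items form the main result. They show that the concave functions
carry a whole scale of complexities, and they locate each function on it.
Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
SNR needed for rate $x$ & $\rho(k)$ & Time for a constant factor\\
\midrule
$x$ & $1$ & polynomial, exact \cite{Yuan}\\
$\max\{x,2x-1\}$ & at most $2$ & polynomial\\
$x\log(2+x)$ & $\Theta(\log k)$ & $N^{\Theta(\log^*N)}$, under ETH\\
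$x^s$, rational $s>1$ & $k^{s-1}$ & $N^{\Theta(\log\log N)}$, under ETH\\
$2^x-1$ & $\infty$ & every constant is NP-hard\\
\bottomrule
\end{tabular}
\caption{Instances of the classification.}\label{tab}
\end{table}

The closest work on approximation comes from fair allocation. For the power
function $x^s$, our problem amounts to maximizing the generalized mean, with
exponent $1-s$, of additive utilities. Polynomial-time algorithms for that
objective with ratio linear in the number of users are given in
\cite{Barman,Chaudhury}. For max-min allocation, quasi-polynomial time yields a
polylogarithmic ratio \cite{CCK}, and a constant ratio \cite{Li} in the
arborescence case introduced in \cite{BCG}. Azar, Panigrahi and Vardi \cite{APV}
recently ruled out polylogarithmic ratios for max-min allocation in polynomial
time, under a weak form of ETH. We borrow ideas from these papers and identify
them where they are used.

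Section~\ref{sec:model} states the model, and Section~\ref{sec:base} gives the
results that rest on NP-hardness. The lower bound on time is in
Section~\ref{sec:lower} and the matching algorithm in Section~\ref{sec:upper}.
Section~\ref{sec:concl} concludes. The two reductions are detailed in the
appendices.

\section{System Model}\label{sec:model}

Fix a continuous, strictly increasing rate function $r$ on $[0,\infty)$ with
$r(0)=0$. User $m$ obtains rate $r(g_{mn}P)$ from power $P$ on channel $n$. The
power function is $f=r^{-1}$, with $f(x)=\infty$ for $x\ge\sup r$. In terms of
the inverse gain $a_{mn}=1/g_{mn}$, rate $x$ costs power $a_{mn}f(x)$. Following
\cite{Yuan}, we call the problem below minimum-power channel allocation (MPCA).

\begin{description}
\item[Input:] Users $\CM=\{1,\dots,M\}$, channels $\CN=\{1,\dots,N\}$ with
$N\ge\max\{M,2\}$, and positive rational gains $g_{mn}$ and rate targets $R_m$.
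\item[Output:] Disjoint sets $\CN_m\subseteq\CN$ and rates $x_{mn}\ge0$ with
$\sum_{n\in\CN_m}x_{mn}=R_m$, minimizing
$\sum_m\sum_{n\in\CN_m}a_{mn}f(x_{mn})$.
\end{description}

We write $|I|$ for the input length and call $x_{mn}/R_m$ the \emph{share} of
channel $n$. Logarithms are binary, and powers of two may have negative
exponents. ETH is used in the form that 3-SAT with $w$ clauses has no
deterministic $2^{o(w)}$-time algorithm \cite{IPZ}.

Now let $r$ be concave, so that $f$ is convex and $f(x)/x$ is nondecreasing. For
real $k\ge1$, the splitting gain is
\[
\rho(k)=\sup_{0<x<\sup r}\frac{f(kx)}{kf(x)} .
\]
It is nondecreasing and satisfies $\rho(kk')\le\rho(k)\rho(k')$. Moreover,
$\rho(2)=1$ only for linear $r$, and $\rho(2)<\infty$ only for unbounded $r$.
The function $D(N)$ is defined by \eqref{eq:map}.

Statements about running time require access to $f$. We call a concave $r$ with
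$\rho(2)<\infty$ \emph{effective} if the following can be computed.
\begin{enumerate}
\item For rational $x>0$, a rational estimate in $[f(x),2f(x)]$, in polynomial
time.
\item For integer $b\ge1$, a rational \emph{witness} $x>0$ with
$f(2^bx)\ge\frac12\rho(2^b)2^bf(x)$, in time $2^{O(b)}$.
\end{enumerate}
The first four functions in Table~\ref{tab} are effective, with witness $x=1$.
Both bounds on time will use an integer version of \eqref{eq:map}.

\begin{lemma}\label{lem:phi}
Let $r$ be effective. There is a nondecreasing, subadditive, integer-valued
function $\varphi$ on the positive integers, computable in time $2^{O(b)}$, with
\begin{equation}\label{eq:phi}
\log\rho(2^b)+4\le\varphi(b)\le\log\rho(2^b)+8 .
\end{equation}
Put $\psi(b)=\min\{\lfloor b/2\rfloor,\varphi(b)\}$ and $\psi(0)=0$, and let
$\psi^*(b)$ be the number of iterations of $\psi$ that take $b$ to zero. Then
\begin{enumerate}
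\item[(a)] $\psi^*$ is nondecreasing, and is unbounded if and only if $\rho$ is;
\item[(b)] $D(N)=\Theta(\psi^*(\lceil\log N\rceil))$;
\item[(c)] $\psi^*(b^6)\le11\,\psi^*(b)$ for $b\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Estimating $f(2^bx)/(2^bf(x))$ at a witness gives a number $E$ between
$\rho(2^b)/4$ and $2\rho(2^b)$. Let $\varphi$ be the running maximum of
$\lceil\log E\rceil+6$. Then \eqref{eq:phi} holds, and it implies subadditivity
because $\rho$ is submultiplicative. Part (a) holds because $\psi$ is
nondecreasing, and is unbounded exactly when $\rho$ is.

In logarithmic scale, \eqref{eq:map} is $T(t)=\min\{t/2,\log\rho(2^t)\}$. If
$t\le b$ and $b\ge2$, then $T(T(t))\le\psi(b)$. If $b\le t$, then
$\psi(b)\le T(t)+8$, so $\psi(\psi(b))\le T(t)$ whenever $T(t)\ge8$. Outside a
bounded range, two steps of either iteration therefore dominate one step of the
other. This gives (b).

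For (c), put $\theta=b^{-1/\psi^*(b)}$. The orbit of $b$ passes through $1$, so
it contains some $c\ge2$ with $\psi(c)\le\theta c$. Let $e\ge b$. If
$\psi(c)=\varphi(c)$, then
$\psi(e)\le\lceil e/c\rceil\varphi(c)\le2\theta e$. Otherwise $\theta\ge1/3$,
and again $\psi(e)\le2\theta e$. Hence $\psi(\psi(e))\le\theta e$, and
$10\psi^*(b)$ steps take $b^6$ to at most $b$.
\end{proof}

\section{Approximability of MPCA: Base Results}\label{sec:base}

We begin without concavity. Let
\[
\sigma=\sup\Big\{\frac{f(x+y)}{f(x)+f(y)}:\ x,y>0,\ x+y<\sup r\Big\}.
\]
Then $\sigma\ge1$, with equality exactly when $f$ is subadditive. If $r$ is
bounded, $\sigma=\infty$. If $r$ is concave, $\sigma=\rho(2)$.

\begin{theorem}\label{thm:base}
If $\sigma=1$, MPCA is solved by one minimum-cost assignment with costs
$a_{mn}f(R_m)$. If $\sigma>1$, the optimum is NP-hard to approximate within any
constant below $1+\epsilon_0(\sigma-1)$, where $\epsilon_0>0$ is an absolute
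constant. The hardness holds even with equal rate targets and three gain values.
\end{theorem}

\begin{proof}
If $f$ is subadditive, moving the whole rate of a user to its best allocated
channel does not increase its power. This proves the first statement. For the
second we reduce from three-dimensional matching, as Liu and Dai \cite{Liu} do
for the logarithmic rate. A triple in the matching can split its rate over two
channels, and a conflicting triple is left with one. The details are in
Appendix~\ref{app:base}.
\end{proof}

\begin{corollary}\label{cor:base}
Let $r$ be concave and nonlinear. Unless P${}={}$NP, MPCA has no polynomial-time
approximation scheme, and if $\rho(2)=\infty$ it has no polynomial-time
constant-factor approximation. If $\rho$ is bounded, the minimum-cost assignment
is within factor $\sup_k\rho(k)$ of the optimum.
\end{corollary}

\begin{proof}
The hardness is Theorem~\ref{thm:base}. For the last claim, multiply
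$(x_{mn}/R_m)f(R_m)\le\sup_k\rho(k)\,f(x_{mn})$ by $a_{mn}$ and sum over the
optimal channels of user $m$.
\end{proof}

\begin{remark}
When $\rho(2)=\infty$, the common rate target in the reduction depends on the
factor to be excluded. For the logarithmic rate and target $R$, the proof gives
a hardness factor of order $2^{R/2}$.
\end{remark}

\section{A Lower Bound for Unbounded Splitting Gain}\label{sec:lower}

Corollary~\ref{cor:base} leaves the functions for which two channels save a
bounded factor, while many channels save an unbounded one. The saving may grow
very slowly, but any unbounded growth excludes polynomial time.

\begin{theorem}\label{thm:lower}
Let $r$ be concave and effective, with $\rho(2)<\infty$ and $\rho$ unbounded.
Under ETH, no deterministic algorithm approximates MPCA within a constant factor
in time $N^{o(D(N))}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
We give the idea here and the full proof in Appendix~\ref{app:lower}. Users are
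arranged in levels, and a user that takes a channel displaces a user of the next
level. A formula with $w$ clauses is encoded with $O(d)$ levels and $2^{O(w/d)}$
channels. If it is unsatisfiable, the users of some level must take far fewer
channels than intended. Taking $k_i$ times fewer at level $i$ raises the power
there by about $\rho(k_i)$, but it also leaves $k_i$ times fewer displaced users
at all later levels. The penalty is therefore felt at level $i$ once
$\rho(k_i)$ exceeds $k_0\cdots k_{i-1}$. This recursion can be sustained for
$d=\Omega(D(N))$ levels.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $r$ be concave and effective, with $\rho(2)<\infty$. There is a deterministic
algorithm that approximates MPCA within a constant depending only on $r$, in time
$N^{O(D(N))}|I|^{O(1)}$.
\end{theorem}

The algorithm improves a solution in rounds. In a round, selected users collect
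channels greedily, and the users they displace do the same recursively. Each user
collects only a small fraction of what it needs and compensates with power. The
fractions decrease with depth as fast as $\rho$ permits, which ends the recursion
at depth $O(D(N))$. Greedy recursion with geometric decay and bottom-up pruning
are familiar from max-min arborescences \cite{BR,Li}, and the use of alternating
paths around a fixed matching from \cite{CCK}.

\paragraph{Preparation.}
In this section, replace $f(x)$ for $x>0$ by the estimate of
$f(2^{\lceil\log x\rceil})$. This multiplies each cost by a factor in
$[1,4\rho(2)]$. The new $f$ is rational, and it is nondecreasing because the
original satisfies $f(2x)\ge2f(x)$. By \eqref{eq:phi},
\begin{equation}\label{eq:scale}
f(tx)\le t\,2^{\varphi(b)}f(x)\qquad(1\le t\le2^b).
\end{equation}
Fix an optimal solution of the original problem, called the \emph{reference}.
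Let $c_m$ be its power for user $m$ under the new $f$, and put $B=\sum_mc_m$. It
suffices to find a solution of power $O(B)$.

Let $p=\varphi(1)\ge4$ and $K=4^{p+1}$. Choose a power of two
$\gamma\le1/(4K+4)$, and put $\eta=\gamma/8$ and $L=\eta^{-(p+1)}$. By
\eqref{eq:scale}, multiplying rates by at most $4$ or $1/\eta$ multiplies power
by at most $K$ or $L$, respectively. Choose an integer $b_0\ge10p$ with
$2^{b_0}\ge144(1+KL^2)$. Let $b_{j+1}$ be the largest integer
$b\le b_j+\lceil\log N\rceil$ with $\varphi(b)\le\varphi(b_j)+b_j/10$, and let
$J$ be the first index with $b_J\ge\log N$. Set
\[
\beta_j=2^{-b_j},\qquad\Gamma_j=2^{5\varphi(b_j)},\qquad
\epsilon=\frac1{144L^2\Gamma_0}.
\]
Subadditivity gives $b_{j+1}\ge b_j+1$. Thus
\begin{equation}\label{eq:par}
\beta_{j+1}\le\beta_j/2,\qquad\Gamma_{j+1}\le\Gamma_j/\sqrt{\beta_j},\qquad
f(tx)\le t\,\Gamma_jf(x)\quad(1\le t\le8/\beta_j^4).
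\end{equation}

\begin{lemma}\label{lem:depth}
$J=O(D(N))$.
\end{lemma}

\begin{proof}
If $j+1<J$, maximality gives $\varphi(b_{j+1}+1)>\varphi(b_j)+b_j/10$. Hence
$\varphi(b_{j+2})>b_j/10$ and, by subadditivity, $b_{j+1}\ge(1+1/(20p))b_j$. For
a constant $c$ depending on $p$, it follows that $\psi(b_{j+c})\ge b_j$ whenever
$j+c<J$. Since $b_{J-1}<\log N$, Lemma~\ref{lem:phi}(a),(b) completes the proof.
\end{proof}

The \emph{potential} of a solution is the power of the users with one channel,
plus $L$ times the power of the other users. A round will turn a solution $S$ of
potential at most $\Phi$ into one of potential at most
\begin{equation}\label{eq:round}
\Phi/2+O(B).
\end{equation}
At the start of a round, each user that has a share above $\eta$ moves its whole
rate to that channel. This does not increase the potential. Every user is now
\emph{single}, with one channel, or \emph{spread}, with all shares at most
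$\eta$. Let $\mu$ be the matching of the single users to their channels. The
\emph{cost} of an edge $(m,n)$ is $a_{mn}f(R_m)$.

\paragraph{The recursion.}
We keep a set of \emph{bought} edges, initially $\mu$. For each depth $j<J$ and
each power of two $w$, we also keep a \emph{copy} $(j,w)$ of the system, created
when first used. It consists of a matching, initially $\mu$, and a set of
\emph{reserved} channels, initially empty. A channel that is neither matched nor
reserved is \emph{free} in that copy.

A \emph{chain} in a copy is a sequence $n_1,z_1,n_2,z_2,\dots$, where the $n_i$
are distinct unreserved channels and $z_i$ is the user matched to $n_i$. It ends
either in a free channel or in a user. Its \emph{price} is the total cost of
those edges $(z_i,n_{i+1})$ that are not yet bought. To \emph{execute} the chain,
we buy these edges, move each $z_i$ to $n_{i+1}$, remove the end user, if any,
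from the matching of the copy, and reserve $n_1$.

A \emph{size at depth $j$} is a power of two $y$ with $1/(2N)<y\le\beta_j^4$.
There are no sizes at depth $J$. For a user $m$ and a power of two $W$, the pair
$(n,y)$ is \emph{admissible} for $(m,W,j)$ if $y$ is a size at depth $j$ and
\begin{equation}\label{eq:adm}
a_{mn}f(yR_m/8)\le\epsilon yW .
\end{equation}

The procedure $\Serve(m,W,j)$ starts with $\theta=0$. While $\theta<\beta_j$, it
makes the following trial for each admissible pair $(n,y)$ and each possible end
of a chain, until one trial is accepted.
\begin{enumerate}
\item In copy $(j,yW)$, find a cheapest chain from $n$ to that end by a
shortest-path computation. Reject if there is none, or if its price exceeds
$\epsilon\Gamma_{j+1}yW$.
\item Execute the chain, and record $(n,y)$ as a \emph{slot} of this call, with
depth $j$ and \emph{weight} $yW$.
\item If the chain ends in user $z$, call $\Serve(z,yW,j+1)$, and reject if that
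call fails.
\end{enumerate}
A rejected trial is undone completely, and an accepted trial adds $y$ to
$\theta$. If all trials are rejected, the call undoes its work and fails. It
succeeds once $\theta\ge\beta_j$, at which point $\theta\le2\beta_j$.

By downward induction on $j$, the slots created by the accepted trials of a call,
including those of its descendants, weigh at most $2\theta W\le4\beta_jW$ in
total. Each call makes $N^{O(1)}$ trials, so a call at depth zero takes time
$N^{O(J)}|I|^{O(1)}$.

To show that calls succeed, we use certificates. A \emph{plan} for $(m,W,j)$
consists of a number $c\ge0$ and a set of \emph{requests} $(n,y)$. The numbers $y$
are sizes at depth $j$ that sum to one, and each request satisfies
$a_{mn}f(yR_m/8)\le yc$. A request is either \emph{lost} or has a chain from $n$
in copy $(j,yW)$. If that chain ends in user $z$, the request also has a subplan
for $(z,yW,j+1)$. Throughout a plan, or a family of plans, chains in the same
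copy must have no channel in common.

The \emph{defect} of a lost request is $yW$. The defect of any other request is
the price of its chain divided by $\epsilon\Gamma_{j+1}$, plus the defect of its
subplan if it has one. The defect of a plan is $c/\epsilon$ plus the defects of
its requests.

\begin{lemma}\label{lem:repair}
Suppose a family of plans exists in some state, and chains are then executed
that create slots of total weight $V$. In the new state there is a family of
plans for the same triples whose total defect is larger by at most $V$.
\end{lemma}

\begin{proof}
Fix a copy $(j,w)$, with old matching $\nu$ and new matching $\nu'$. Let $\nu^*$
result from $\nu$ by executing all chains of the plans in this copy. From the
first channel of each such chain, walk to its user in $\nu'$, then to that user's
channel in $\nu^*$, and so on. The starting channels are unmatched in $\nu^*$, so
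the walks are finite and disjoint.

A walk stops at a free channel, at a reserved channel, or at a user absent from
$\nu^*$. Such a user is the end of an old chain, since every user of $\nu'$ is
present in $\nu$. No channel of a walk was reserved in the old state. Hence the
walks stopping at reserved channels are no more numerous than the new slots in
this copy. Declare their requests lost, which adds $w$ each to the defect. Give
the other requests their walks as chains. If a walk ends in user $z$, attach the
subplan for $(z,w,j+1)$ that belonged to the old chain ending in $z$.

Every edge of $\nu^*$ lies on an old chain or in $\nu$, and the edges of $\nu$
are bought. The total price in the copy has therefore not increased. Do this in
all copies, and discard the subplans that are no longer attached to the family.
All terms of the defect are nonnegative, so the bound follows.
\end{proof}

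\begin{lemma}\label{lem:serve}
If $(m,W,j)$ has a plan of defect at most $(1-4\beta_j)W$, then $\Serve(m,W,j)$
succeeds.
\end{lemma}

\begin{proof}
We use downward induction on $j$, noting that no plan exists at depth $J$. Since
$c\le\epsilon W$, all requests are admissible. At the start of any iteration of
the loop, the call has created slots of weight less than $2\beta_jW$. By
Lemma~\ref{lem:repair}, there is a current plan of defect at most
$(1-2\beta_j)W\le(1-4\beta_{j+1})W$. As the sizes sum to one, some request
$(n,y)$ has defect at most $(1-4\beta_{j+1})yW$.

This request is not lost, and its chain meets the price limit. Its subplan, if
any, uses only deeper copies. Executing a cheapest chain to the same end thus
leaves the subplan valid and does not raise its defect. By induction the
recursive call succeeds. Hence every iteration accepts some trial.
\end{proof}

The reference supplies the plans. Call a reference channel of user $m$ with share
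$s_n$ \emph{efficient} if its power is at most $4s_nc_m$. The efficient channels
have total share at least $3/4$. Let $o(m)$ be an efficient channel of largest
share, and call $m$ \emph{$j$-fine} if that share is at most $\beta_j^4/8$. No
user is $J$-fine. By \eqref{eq:par},
\begin{equation}\label{eq:coarse}
a_{m,o(m)}f(R_m)\le4\Gamma_jc_m\qquad\text{if $m$ is not $j$-fine.}
\end{equation}

\begin{lemma}\label{lem:ref}
Take any set of $0$-fine users $m$ and any powers of two $W_m$. In the initial
state, the triples $(m,W_m,0)$ have a family of plans of total defect at most
$5B/\epsilon$.
\end{lemma}

\begin{proof}
For a $0$-fine user $m$, consider the efficient channels other than $o(m)$ with
$s_n\ge1/(8N)$. Their shares sum to at least $1/2$. Let $y_n$ be the power of two
in $(4s_n,8s_n]$. Then $a_{mn}f(y_nR_m/8)\le y_nc_m$, and $y_n$ is a size at
depth $j$ whenever $m$ is $j$-fine. When the $y_n$ are added in decreasing order,
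the partial sums hit $1$ and $2$ exactly. This gives two disjoint sets of
requests, the \emph{first} and \emph{second bundle} of $m$.

Give each chosen user its first bundle and $c=c_m$. For a request at depth $j$,
build a chain from its channel as follows. Stop if the current channel is free.
Otherwise let $z$ be its user in $\mu$. If $z$ is $(j+1)$-fine, end in $z$ and
build a subplan with the second bundle of $z$ and $c=c_z$. If not, continue to
$o(z)$.

A channel of a first bundle is visited at most once. The channel $o(z)$ and the
channels of the second bundle of $z$ are visited at most once per visit to
$\mu(z)$. Hence there is no first repeated visit, and all chains are disjoint. A
user $z$ contributes at most $c_z/\epsilon$ as a chosen user. By
\eqref{eq:coarse}, it contributes at most $4c_z/\epsilon$ when a chain reaches
it.
\end{proof}

\paragraph{Selecting the users to serve.}
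For $A\subseteq\CM$, let $G(A)$ be the minimum cost of assigning the users outside
$A$ to distinct channels. Here each spread user may instead take a private dummy
channel, whose cost is the power of that user in $S$. Thus $G$ is nonincreasing
and $G(\emptyset)\le\Phi$. The value of a maximum-weight assignment is submodular
in the set of agents on one side \cite{Shapley}. Taking as weights a large
constant minus the costs, we see that the saving
\[
\Delta_m(A)=G(A)-G(A\cup\{m\})
\]
is nonincreasing in $A$.

Start with $A=\emptyset$. For $m\notin A$ with $\Delta_m(A)>0$, let $W_m$ be the
power of two in $(\Delta_m(A)/2,\Delta_m(A)]$. As long as $\Serve(m,W_m,0)$
succeeds for some such $m$, keep the result of one such call, add $m$ to $A$, and
recompute the savings.

\begin{lemma}\label{lem:select}
At termination, $G(A)\le16\beta_0\Phi+(4\Gamma_0+20/\epsilon)B$.
\end{lemma}

\begin{proof}
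The values $W_m$ of the kept calls sum to at most $G(\emptyset)\le\Phi$, so all
slots together weigh at most $4\beta_0\Phi$. Let $A^*$ be the set of $0$-fine
users. Apply Lemmas~\ref{lem:ref} and~\ref{lem:repair} to the users in
$A^*\setminus A$ with positive saving, using their final values $W_m$. In the
final state they have plans of total defect at most $5B/\epsilon+4\beta_0\Phi$.
All their calls fail, so by Lemma~\ref{lem:serve} each plan has defect above
$W_m/2\ge\Delta_m(A)/4$. Finally,
\[
G(A)\le G(A\cup A^*)+\sum_{m\in A^*\setminus A}\Delta_m(A),
\]
and $G(A\cup A^*)\le4\Gamma_0B$ by \eqref{eq:coarse}.
\end{proof}

\paragraph{Merging the copies.}
A successful call $\Serve(m,W,j)$ that has not been undone is a \emph{job} of
user $m$, with weight $W$ and depth $j$. Put $\Omega_j=\Phi\prod_{i<j}2\beta_i$.
The jobs of depth $j$ weigh at most $\Omega_j$ in total, and their slots at most
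$\Omega_{j+1}$. By \eqref{eq:par},
$\Gamma_{j+1}\Omega_{j+1}\le\Gamma_j\Omega_j/2$, so
\begin{equation}\label{eq:sum}
\sum_j\Gamma_j\Omega_j\le2\Gamma_0\Phi .
\end{equation}
In particular, the bought edges outside $\mu$ cost at most
$2\epsilon\Gamma_0\Phi$. Different copies may use the same channel, and the next
lemma resolves these conflicts.

\begin{lemma}\label{lem:merge}
In time polynomial in $|I|$ and the number of slots, one can find
$A'\subseteq A$ and a feasible solution $Y$ such that
\begin{enumerate}
\item[(a)] $G(A')\le G(A)+2\beta_0\Phi$;
\item[(b)] $Y$ has potential at most $(K+1)\Phi$;
\item[(c)] every user that is in $A'$ or spread in $S$ has all shares at most
$\gamma/2$ in $Y$;
\item[(d)] some set of users containing $A'$ has total power at most
$16\epsilon\Gamma_0\Phi$ in $Y$, and every spread user of $S$ outside this set
has at most $K$ times its power in $S$.
\end{enumerate}
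\end{lemma}

\begin{proof}
We decide which jobs \emph{survive}, for $j=J-1,\dots,0$ in turn. Let $F_j$ be
the weight of the jobs of depth $j$ that do not survive, so that $F_J=0$. At step
$j$, let $U_j$ be the set of single users with no surviving job of depth $j+1$.
Call a set of slots of depth $j$ \emph{independent} if their channels are
distinct and $U_j$ can be matched into the other channels by bought edges. This
defines a matroid, namely the contraction of $U_j$ in the transversal matroid on
slots and users. The set $U_j$ itself is matched by $\mu$.

The slots of copy $(j,w)$ can be matched together with all users of $U_j$ that
are still present in that copy. Each absent user of $U_j$ was removed by a chain,
and its job of weight $w$ and depth $j+1$ did not survive. By matroid
augmentation, the slots become independent after deleting at most one for each
absent user. We thus delete slots of total weight at most $F_{j+1}$, and the
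remaining slots of each single weight are independent.

The greedy algorithm, taking heavier slots first, now finds an independent set
with at least half of the remaining weight. Indeed, if there are $n_w$ slots of
weight $w$ and it takes $n'_w$ of them, then $n_w\le\sum_{v\ge w}n'_v$. Since
weights are powers of two, $\sum_wwn_w\le2\sum_vvn'_v$. Remove this set and
repeat, $1/\beta_j$ times in all. The slots left over weigh at most
$2^{-1/\beta_j}\Omega_{j+1}\le\beta_j^3\Omega_{j+1}$.

A job of depth $j$ survives if its slots in these $1/\beta_j$ sets have sizes
summing to at least $\beta_j/2$. Then
$\beta_jF_j/2\le F_{j+1}+\beta_j^3\Omega_{j+1}$, that is,
\[
\frac{F_j}{\Omega_j}\le4\,\frac{F_{j+1}}{\Omega_{j+1}}+4\beta_j^3 .
\]
As $\beta_j\le2^{-j}\beta_0$, we get $F_0\le8\beta_0^3\Phi\le\beta_0\Phi$. Let
$A'$ consist of the users whose jobs of depth zero survive. If only these users
are added, in the original order, none of their savings decreases. Each omitted
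user had saved less than twice the weight of its job. This proves (a).

Each of the independent sets, with its matching of $U_j$, gives every channel to
at most one user. Average these assignments, with coefficient $\beta_j^2$ for
each set of depth $j$, and with the remaining coefficient
$1-\sum_j\beta_j\ge1/2$ for $S$. Call a user \emph{active} if it has a surviving
job. We retain the following fractional holdings and give them values.
\begin{itemize}
\item An active user selects one surviving job, say of depth $j$, and retains its
slots. The value of channel $n$ is the largest $y$ for which $(n,y)$ is a slot of
this job. The fractional value is at least $\beta_j^3/2$.
\item An inactive spread user retains its channels in $S$, valued by their
shares. The fractional value is at least $1/2$.
\item An inactive single user retains its matched channels. They lie on bought
edges and have total mass exactly one.
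\end{itemize}
Round as in \cite{ST,BD}. Sort the holdings of each user by decreasing value and
cut them into consecutive pieces of mass one, the last possibly incomplete. By
Hall's theorem, the complete pieces can be matched to distinct channels in their
supports. Each inactive single user receives one channel. Any other user loses at
most the largest value of a channel, because the channel matched to a piece is
worth at least as much as the next piece.

Let each active or spread user divide its rate in proportion to the values it has
received. This defines $Y$. An active user whose selected job has weight $W$ and
depth $j$ receives total value $\theta\in[\beta_j^3/4,1]$. Its shares are at most
$4\beta_j\le\gamma/2$. By \eqref{eq:par} and \eqref{eq:adm}, its power is at most
\[
(8/\theta)\,\Gamma_j\cdot\epsilon\theta W=8\epsilon\Gamma_jW .
\]
By \eqref{eq:sum}, the active users need at most $16\epsilon\Gamma_0\Phi$ in
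total. An inactive spread user receives value at least $1/2-\eta\ge1/4$, so its
shares are at most $4\eta=\gamma/2$ and its power grows by a factor of at most
$K$. This proves (c) and (d). The inactive single users cost at most as much as
all bought edges. Hence $Y$ has potential at most
$K\Phi+18L\epsilon\Gamma_0\Phi\le(K+1)\Phi$, which is (b).
\end{proof}

The solution $Y$ may be worse than $S$. The improvement comes from using only a
fraction $\gamma$ of it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu'$ be an assignment attaining $G(A')$. Call a user a \emph{root} if it
lies in $A'$ or takes its dummy channel in $\mu'$. By Lemma~\ref{lem:merge}(d),
the roots have total power at most $16\epsilon\Gamma_0\Phi+KG(A')$ in $Y$. Deal
the channels of each root in $Y$ cyclically into $1/\gamma$ classes, in order of
decreasing share. The total shares of two classes differ by at most $\gamma/2$,
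so each class has share at least $\gamma/2$.

For each class index $i$, form a solution as follows. Every root keeps its $i$th
class and scales up its rates. The other users start on their channels in $\mu'$.
Whenever the channel of such a user is taken by a root or by a user that has
switched, it \emph{switches} to its whole allocation in $Y$. When no further
switch is required, the solution is feasible.

A channel has at most one owner in $Y$. The cause of a switch can therefore be
traced back to a unique channel of a root, and each user switches for at most one
index $i$. By averaging, the best of these solutions has potential at most
\[
G(A')+\gamma(K+1)\Phi+L^2\big(16\epsilon\Gamma_0\Phi+KG(A')\big).
\]
By Lemmas~\ref{lem:select} and~\ref{lem:merge}(a),
$G(A')\le18\beta_0\Phi+O(B)$. The constants satisfy $\gamma(K+1)\le1/4$,
$16L^2\epsilon\Gamma_0\le1/8$ and $18\beta_0(1+KL^2)\le1/8$. This proves
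\eqref{eq:round}, with an implied constant that depends only on $r$.

Start from a minimum-cost assignment. Each user has a reference channel of share
at least $1/N$, so by \eqref{eq:scale} the initial potential is $N^{O(1)}B$.
After $O(\log N)$ rounds the potential, and hence the power, is $O(B)$. A round
makes $O(M^2)$ calls at depth zero, and Lemma~\ref{lem:depth} gives the running
time.
\end{proof}

\begin{corollary}
Assume ETH, and let $r$ be concave, and effective if $\rho(2)<\infty$. Then MPCA
has a polynomial-time constant-factor approximation if and only if the slopes of
$r$ lie between two positive constants.
\end{corollary}

\begin{proof}
The condition on the slopes says that $f(x)/x$ lies between two positive
constants, which is equivalent to $\rho$ being bounded. Apply
Corollary~\ref{cor:base} and Theorem~\ref{thm:lower}, noting that $D(N)\to\infty$
for unbounded $\rho$ by Lemma~\ref{lem:phi}.
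\end{proof}

\section{Conclusions}\label{sec:concl}

Exact power minimization in OFDMA is an assignment problem when the power
function is subadditive, and is NP-hard otherwise. For concave rate functions,
the cost of approximation is governed by the splitting gain. If two channels can
save an unbounded factor, every constant ratio is NP-hard. For all other
effective functions a constant ratio takes time $N^{O(D(N))}$, which is
polynomial for bounded splitting gain and otherwise has an exponent of optimal
order under ETH. In particular, under these assumptions, polynomial time achieves
a constant ratio only when one channel per user already does. The approximation
constant in Theorem~\ref{thm:upper} is very large, and we have not determined the
best constant for any nonlinear concave rate function.

\appendix

\section{Proof of Theorem \ref{thm:base}}\label{app:base}

An instance of three-dimensional matching has disjoint sets $X,Y,Z$ of size $q$
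and a set $E\subseteq X\times Y\times Z$ of triples. By Petrank \cite{Petrank},
there is $\epsilon_0>0$ such that it is NP-hard to distinguish instances with $q$
disjoint triples from instances with at most $(1-\epsilon_0)q$ disjoint triples,
even when each element lies in a bounded number of triples.

For $0<R<\sup r$, write $f_2(R)=\min_{0\le x\le R}\{f(x)+f(R-x)\}$. This function
is continuous, and $\sigma$ is the supremum of $f(R)/f_2(R)$ over rational $R$.
Fix such an $R$, an integer $k\ge2$, and an integer $a$ with
$af(R/k^2)\ge f(R)$.

Create a channel for each member of $E\cup Y\cup Z$, and a user with target $R$
for each member of $E\cup X$. A triple user has inverse gain $1/k$ on its own
channel, and $1$ on the channels of its two elements in $Y\cup Z$. A user
$x\in X$ has inverse gain $1/k$ on the channels of the triples containing $x$.
All other user--channel pairs are \emph{bad} and have inverse gain $a$. Note that
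$M=O(q)$ and $N-M=q$.

Suppose there are $q$ disjoint triples. Each of them uses its two element
channels and leaves its own channel to its element of $X$. All other triples use
their own channels. The power is at most $qf_2(R)+Mf(R)/k$.

Now suppose there are at most $(1-\epsilon_0)q$ disjoint triples, and consider
any solution. The \emph{team} of $x\in X$ consists of $x$ and, if $x$ holds the
channel of a triple containing it, one such triple. The teams are disjoint. Every
user holds a channel, so at most $q/k$ teams contain a user with more than $k$
channels. We disregard these teams.

If a remaining team spends less than $f(R)$, each of its users sends less than
$R/k$ over bad channels. The team then contains a triple, which sends at least
$R'=(1-1/k)R$ over its element channels. Thus every remaining team spends at
least $f_2(R')$, and it spends at least $f(R')$ unless it has a triple holding
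both element channels. Such triples are disjoint. The total power is therefore at
least
\[
q\big[(1-1/k)f_2(R')+(\epsilon_0-1/k)\big(f(R')-f_2(R')\big)\big].
\]
As $k\to\infty$, the ratio of the two bounds tends to
$1+\epsilon_0(f(R)/f_2(R)-1)$, uniformly in the instance. Suitable constants $R$
and $k$ give the theorem.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

A \emph{layered graph} has levels $0,\dots,H$, one root at level zero, arcs only
from each level to the next, and positive integer quotas $q_0,\dots,q_{H-1}$. A
\emph{$\lambda$-tree} is an arborescence from the root in which every vertex of
level $i<H$ has at least $\lambda q_i$ children.

The next construction adapts the parity labels of Azar, Panigrahi and Vardi
\cite{APV}, which are based on private information retrieval \cite{PIR}. Their
reduction starts from the PCP theorem, whose polylogarithmic overhead is too
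large for exponents as small as ours. We instead compare partial assignments by
matrix fingerprints in the manner of Freivalds \cite{Freivalds}.

\begin{lemma}\label{lem:tree}
Given a 3-CNF formula with $w$ clauses and an integer $2\le d\le\log w$, one can
construct in time $2^{O(w/d)}$ a layered graph with $H=2d+1$ and the following
properties, where $\Lambda=\lfloor w^{1/5}\rfloor$. If the formula is satisfiable,
there is a $1$-tree. Otherwise there is no $2^{-\Lambda}$-tree.
\end{lemma}

\begin{proof}
Divide the clauses into $d$ groups of at most $\lceil w/d\rceil$ each. Let $X_i$
range over the assignments to the variables of group $i$ that satisfy that group.
All linear algebra is over $\mathbb F_2$. Put
\[
s=\lceil\sqrt{3w}\rceil+1,\qquad t=3(\Lambda+2),\qquad
\ell=td^2+(d+1)\Lambda+d .
\]
For $j\ne i$, write the values that $X_i$ gives to the variables shared with
group $j$ into an $s\times s$ matrix $X_{ij}$. The first column and all unused
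entries are zero, and $X_{ij}$ and $X_{ji}$ have the same layout. The formula is
satisfiable if and only if some $X_1,\dots,X_d$ have $X_{ij}=X_{ji}$ for all
pairs.

A \emph{label} $y_i$ has $\ell$ entries in $\mathbb F_2^s\times\mathbb F_2^s$ for
each $j\ne i$ and each $e\in\{1,\dots,t\}$. It is a \emph{label of $X_i$} if all
entries with index $(j,e)$ have the form $(\xi,X_{ij}\xi)$. Each $X_i$ thus has
$Q=2^{s(d-1)t\ell}$ labels.

A \emph{seed} is a list of $t$ pairs $(u_e,\tau_e)$ of vectors in
$\mathbb F_2^s$, where each $\tau_e$ has first coordinate one. Let $Z$ be the
number of seeds. A \emph{claim} consists of bits $\alpha_{ije}=\alpha_{jie}$ for
$i\ne j$ and $1\le e\le t$, so there are at most $2^{td^2}$ claims. For a given
seed, the claim is \emph{true for $X_i$} if
$\alpha_{ije}=u_e^{\mathsf T}X_{ij}\tau_e$ for all $j$ and $e$.

A seed and a claim define a map $\pi$ on labels. It sends an entry $(\xi,v)$ of
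$y_i$ with index $(j,e)$ to
\[
\xi+(u_e^{\mathsf T}v+\alpha_{ije}\xi_1)\,\tau_e ,
\]
where $\xi_1$ is the first coordinate of $\xi$. Thus $\pi(y_i)$ lies in a set of
size $Q$. With $v=X_{ij}\xi$, the entry map is linear in $\xi$. Its kernel is
$\{0\}$ if $\alpha_{ije}=u_e^{\mathsf T}X_{ij}\tau_e$, and $\{0,\tau_e\}$
otherwise. Hence $\pi$ is injective on the labels of $X_i$ if the claim is true
for $X_i$. If it is false, these labels have at most $2^{-\ell}Q$ images.

The root of the graph is the empty tuple. For $i=1,\dots,d$ there are arcs
\[
(y_1,\dots,y_{i-1})\longrightarrow(y_1,\dots,y_{i-1},X_i)
\longrightarrow(y_1,\dots,y_{i-1},y_i),
\]
where $y_i$ is any label of $X_i$. These two steps have quotas $1$ and $Q$. For
every seed $\omega$ and every claim, there is a last arc from $(y_1,\dots,y_d)$
to $(\omega,\pi(y_1),\dots,\pi(y_d))$, and this step has quota $Z$. Labels, seeds
and claims take $O(d^4\Lambda^2\sqrt w)=o(w/d)$ bits in total, and $X_i$ takes
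$O(w/d)$ bits. This gives the time bound.

Given a satisfying assignment, choose its restrictions $X_i$, all their labels,
and for each seed the claim that is true for all $X_i$. By injectivity the leaves
are distinct, so we obtain a $1$-tree.

Suppose now that the formula is unsatisfiable and that a $2^{-\Lambda}$-tree
exists. The path to a leaf determines $X_1,\dots,X_d$. For each leaf, also fix a
claim that produces its last arc. Below a tree vertex
$(y_1,\dots,y_{i-1},X_i)$ there are at least $2^{-(d+1)\Lambda}ZQ^{d-i+1}$
leaves. For these leaves, the seed and the claim determine
$\pi(y_1),\dots,\pi(y_{i-1})$. So at most $Z\,2^{td^2}2^{-\ell}Q^{d-i+1}$ of them
have a claim that is false for $X_i$, which is a fraction of at most $2^{-d}$.
Summing over $i$, at most half of all leaves have a claim that is false for some
$X_i$.

Next fix a tree vertex of level $2d$. On its path, $X_{ij}\ne X_{ji}$ for some
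pair. A claim can be true for both $X_i$ and $X_j$ only if
$u_e^{\mathsf T}(X_{ij}-X_{ji})\tau_e=0$ for every $e$, and at most $(3/4)^tZ$
seeds have this property. A seed determines at most one claim that is true for
all of $X_1,\dots,X_d$. Hence such claims account for a fraction of at most
$2^\Lambda(3/4)^t\le1/4$ of the children. The two kinds of leaves together make
up at most three quarters of all leaves, a contradiction.
\end{proof}

We now fit the depth to the rate function. Let $b=\lfloor\Lambda/2\rfloor$ and
$d=\lfloor\psi^*(b)/7\rfloor$. Then $d\le\log w$, and $d\to\infty$ as
$w\to\infty$ by Lemma~\ref{lem:phi}(a). Take the graph of Lemma~\ref{lem:tree}.
Put $e_{H-1}=b$ and $e_{i-1}=\psi(\psi(\psi(e_i)))$ for $i=H-1,\dots,0$. Then
\[
e_i\ge8e_{i-1},\qquad\varphi(e_i)\ge4e_{i-1},\qquad\psi^*(e_{-1})\ge d-3 .
\]
In particular $e_{-1}\to\infty$. With $k_i=2^{e_i}$, we have
$k_0\cdots k_{i-1}\le2^{2e_{i-1}}$, and \eqref{eq:phi} gives
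\begin{equation}\label{eq:small}
\sum_{i=0}^{H-1}\frac{4^ik_0\cdots k_{i-1}}{\rho(k_i)}
\le\sum_{i=0}^{H-1}4^i\,2^{8-2e_{i-1}}\longrightarrow0\qquad(w\to\infty).
\end{equation}

Fix a constant $C$. As in the relation between arborescences and max-min
allocation \cite{BCG}, create a channel for every vertex and a user for every
vertex of level less than $H$. Let $x_i$ be a witness for $e_i$. A user of level
$i$ has rate target $q_ix_i$ and three kinds of channels.
\begin{itemize}
\item On the channels of its out-neighbors it has inverse gain $a_i$, chosen so
that $2^{-i-1}\le q_0\cdots q_i\,a_if(x_i)\le2^{-i}$.
\item Unless it is the root, it can send its whole rate on its own channel with
power at most $1/N$.
\item On every other channel, rate $q_ix_i/(2N)$ requires power above $C$.
\end{itemize}
Since $r$ is effective, suitable positive rational gains can be computed, and the
whole construction takes time $2^{O(w/d)}$.

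\begin{lemma}\label{lem:gap}
If the formula is satisfiable, the optimum power is at most $3$. If it is
unsatisfiable and $w$ is large enough, the optimum power exceeds $C$.
\end{lemma}

\begin{proof}
Prune a $1$-tree so that it meets the quotas exactly. Let each of its users at
level $i$ send rate $x_i$ on the channel of each child, and let all other users
take their own channels. The power is at most $\sum_i2^{-i}+1\le3$.

Conversely, take a solution of power at most $C$. Grow an arborescence from the
root, in which the children of a vertex are the out-neighbors whose channels it
holds. No user in it, except possibly the root, holds its own channel. Each user
in it therefore sends at least half of its rate on the channels of its children.

Call a tree vertex of level $i<H$ \emph{poor} if it has at most $q_i/(2k_i)$
children. The average rate on its children's channels is then at least $k_ix_i$.
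By convexity and the witness property, its power is at least
\[
a_i\,\frac{q_ix_i}2\cdot\frac{f(k_ix_i)}{k_ix_i}
\ge\frac{\rho(k_i)}4\,a_iq_if(x_i)
\ge\frac{\rho(k_i)}{8\cdot2^i\,q_0\cdots q_{i-1}} .
\]
So level $i$ has at most $8C\,2^iq_0\cdots q_{i-1}/\rho(k_i)$ poor vertices.

Walk down from the root by choosing uniformly random children, and stop at a poor
vertex or at level $H$. A given vertex of level $i$ is reached with probability
at most $\prod_{j<i}2k_j/q_j$. The probability of stopping at a poor vertex is
thus at most $8C$ times the first sum in \eqref{eq:small}, and is below $1/2$ for
large $w$.

Call a tree vertex of level $i$ \emph{good} if the walk started there stops at a
poor vertex with probability at most $(H+i)/(2H)$. The root is good. A good
vertex of level $i<H$ is not poor, and by Markov's inequality at least a fraction
$1/(2H)$ of its children are good. It therefore has at least $q_i/(4Hk_i)$ good
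children. For large $w$ we have $4Hk_i\le4H2^{\Lambda/2}\le2^\Lambda$, so the
good vertices contain a $2^{-\Lambda}$-tree. By Lemma~\ref{lem:tree}, the formula
is satisfiable.
\end{proof}

Suppose that MPCA has a $C_0$-approximation in time $N^{o(D(N))}|I|^{O(1)}$. Take
$C=6C_0$. By Lemma~\ref{lem:gap}, running the algorithm and estimating the power
of its output within a factor of two decides satisfiability. For large $w$ we
have $\lceil\log N\rceil\le w\le b^6$, so Lemma~\ref{lem:phi} gives
$D(N)=O(\psi^*(b))=O(d)$. Since $N$ and $|I|$ are $2^{O(w/d)}$, and both $N$ and
$d$ tend to infinity, the total time is $2^{o(w)}$. This contradicts ETH.

\end{document}
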